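\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newtheorem{Theorem}{\underline{Theorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Efficient Estimation of Multidimensional Regression with Unidentifiable Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression by multilayer perceptrons (MLPs) with several outputs and an unknown noise covariance. For smooth identifiable networks with bounded weights, minimizing the log-determinant of the residual covariance is known to be as efficient as generalized least squares with the true covariance. We show that this remains true without identifiability, smoothness or any bound on the weights, for networks of any depth whose size may grow with the sample size $n$. If the noise has four moments, the two fitted networks differ by $O_P(C_nn^{-3/4})$, where $C_n$ is a complexity of the model, at most of order $\log n$ for a fixed network and sub-Gaussian noise. This rate cannot be improved for any $C_n$ between $1$ and $\sqrt n$. The two statistics for testing the number of parameters are also equivalent, even when they diverge.
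\end{abstract}

\paragraph{keywords} multivariate regression, multilayer perceptrons, loss of identifiability, generalized least squares, stability of minimizers

\section{Introduction}

We observe $(Y_t,Z_t)_{1\le t\le n}$, with $Y_t\in\R^d$, from the model
\[
Y_t=F_{W^0}(Z_t)+\varepsilon_t,
\]
where
\begin{itemize}
\item $F_W$ is an MLP of any depth, with continuous transfer functions and a linear output layer, and $W$ ranges over an arbitrary set of weights $\Theta$ containing $W^0$;
\item the $\varepsilon_t$ are i.i.d., centered and independent of the inputs, and their covariance $\Gamma_0$ is invertible and unknown.
\end{itemize}
The dimension $d$ and the law of the noise are fixed. Unless we say otherwise, the architecture, $\Theta$, $W^0$ and the inputs may change with $n$, and the inputs may be deterministic or dependent.

Such a model is rarely identifiable. With redundant units the information matrix is singular, and if the weights are also unbounded the likelihood ratio can diverge at rate $\log n$ or faster (see Fukumizu \cite{Fukumizu}). We allow all this and restrict only the size of the network. Let $v_n\ge1$ bound the pseudo-dimension of
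\[
\mathcal G=\left\{a^T(F_W-F_{W'}):\ a\in\R^d,\ W,W'\in\Theta\right\},
\]
that is, the VC dimension of the sets $\{(z,y):g(z)>y\}$, $g\in\mathcal G$. We assume throughout that
\begin{equation}\label{size}
\ell_n:=v_n\log n=o(n).
\end{equation}
An element of $\mathcal G$ is computed by two copies of the network placed side by side. So, with $p$ weights, $D$ layers and $H$ hidden units, we can take $v_n=O(pD\log p)$ for ReLU units (Bartlett et al.\ \cite{BHLM}) and $v_n=O(p^2H^2)$ for $\tanh$ units (Karpinski and Macintyre \cite{KM}).

\subsection{Efficient estimation}

If $\Gamma_0$ were known, we would use the generalized least squares (GLS) cost
\[
G_n(W)=\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))^T\Gamma_0^{-1}(Y_t-F_W(Z_t)).
\]
Its computable substitute is
\[
U_n(W)=\log\det\left(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\right).
\]
We allow a deterministic penalty $\pi:\Theta\to[0,\infty)$, which may depend on $n$, such as weight decay or BIC. The main case is $\pi=0$. Since minima need not be attained, $\hat W_n$ and $W_n^*$ denote any measurable points of $\Theta$ at which $nU_n+\pi$ and $nG_n+\pi$, respectively, are within $1/n$ of their infima. (If the first infimum is $-\infty$, an event whose probability will tend to zero, $\hat W_n$ is arbitrary.) We write $\hat F_n$ and $F_n^*$ for the fitted networks, and $\|f\|_{r,n}^r=\frac1n\sum_t|f(Z_t)|^r$.

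Rynkiewicz \cite{R1} proved that $\hat W_n$ is efficient, in the sense that it has the same Gaussian limit as $W_n^*$. He assumes one hidden $\tanh$ layer, a compact $\Theta$, identifiability and a nonsingular information matrix. His version for general smooth models \cite{R2} and the classical theory in Gallant \cite{Gallant} need the last three conditions as well. Under loss of identifiability, limit laws of the minimal cost are known for scalar least squares under a Donsker condition (Rynkiewicz \cite{R3}) and for compact analytic likelihood models (Watanabe \cite{Watanabe}). For constrained linear models with unknown covariance, Chen and Banerjee \cite{CB} and Ha and Barber \cite{HB} bound the estimation error. We know of no result showing that $\hat F_n$ and $F_n^*$ agree in an unrestricted MLP. The difficulty is that the costs are not convex and have no curvature to rely on, so a small change of cost could move the minimum to a distant network.

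Theorem \ref{main} excludes this. When the noise has four moments, it gives
\begin{equation}\label{intro}
\|\hat F_n-F_n^*\|_{1,n}=O_P\left(C_nn^{-3/4}\right),
\end{equation}
where the complexity $C_n$ is defined in (\ref{hyp}) below. Without penalty, $C_n=\ell_n$ is allowed for sub-Gaussian noise. There are three main consequences and complements.
\begin{itemize}
\item For every fixed $\tanh$ or ReLU architecture, every $\Theta$, every $W^0$ and every input law, the distance is $o_P(n^{-1/2})$ if the noise has a moment of order greater than $8$. For $\tanh$ networks with bounded weights and inputs two moments suffice, still without identifiability. The efficiency theorem of \cite{R1} is also a special case (Theorem \ref{fixed}).
\item For Gaussian noise, $\|\hat F_n-F_n^*\|_{2,n}=O_P(\ell_n^{3/2}/n)$ (Theorem \ref{gauss}).
\item The rate (\ref{intro}) is attained for every $1\le C_n\le\sqrt n$ (Theorem \ref{sharp}).
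\end{itemize}

\subsection{Testing the number of parameters}

To test $H_0:W^0\in\Theta_0$, for a subset $\Theta_0\subset\Theta$, we use
\[
T_n=n\Big(\inf_{\Theta_0}U_n-\inf_\Theta U_n\Big)\qquad\text{in place of}\qquad T_n^*=n\Big(\inf_{\Theta_0}G_n-\inf_\Theta G_n\Big).
\]
In the identifiable case both have the same $\chi^2$ limit \cite{R1}. That case excludes tests on the number of hidden units, where there may be no limit at all. With four moments, Theorem \ref{test} gives $T_n-T_n^*=O_P(C_n/\sqrt n)$ under $H_0$, for arbitrary $\Theta_0$ and $\Theta$.

We first compare the increments of the two costs and show that the near-minimizers of $G_n$ are close to each other. We then deduce the asymptotic properties and prove that the rate is optimal. Finally we apply the results to the usual MLPs.

\section{The increments of $U_n$ and $G_n$}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors or matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the sum of the singular values. The letter $K$ denotes constants independent of $n$, and $E_Z$ is the expectation given the inputs. The suprema below can be taken over countable sets, by continuity in $(W,\pi(W))$, and so are measurable.

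Let $\xi$ and $h_W$ be the $n\times d$ matrices whose rows are
\[
\xi_t=\Gamma_0^{-1/2}\varepsilon_t,\qquad h_{W,t}=\Gamma_0^{-1/2}(F_W-F_{W^0})(Z_t).
\]
Put $S=\xi^T\xi/n$, $Q_W=\xi^Th_W+h_W^T\xi-h_W^Th_W$ and $\pi_0=\pi(W^0)$. When we move from $W^0$ to $W$, the costs $nG_n+\pi$ and $nU_n+\pi$ decrease by
\begin{align*}
L(W)&=\tr Q_W+\pi_0-\pi(W)=2\langle\xi,h_W\rangle-|h_W|^2+\pi_0-\pi(W),\\
M(W)&=n\log\det S-n\log\det(S-Q_W/n)+\pi_0-\pi(W),
\end{align*}
the second being defined when $S$ is invertible. We measure how well the model can fit the noise by
\[
\Lambda=\pi_0+\sup_{W\in\Theta}\left(4\|\xi^Th_W\|_*-|h_W|^2\right),
\]
a matrix version of the offset complexity of Liang, Rakhlin and Sridharan \cite{LRS}. We have $\pi_0\le\Lambda\le\pi_0+4|\xi|^2$ and, for all $W$,
\begin{equation}\label{basic}
\|Q_W\|_*\le\tfrac12\Lambda+\tfrac32|h_W|^2,\qquad L(W)\le\Lambda-\tfrac12|h_W|^2.
\end{equation}

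\subsection{Comparison of the two costs}

\begin{Lem}\label{compare}
Let $q\ge0$ be such that $\theta:=2(\|S-I\|+q/n)\le1$. If $\|Q_W\|_*\le q$ and $\|Q_{W'}\|_*\le q$, then
\[
|(M-L)(W)-(M-L)(W')|\le\theta\,\|Q_W-Q_{W'}\|_*.
\]
\end{Lem}
\paragraph{Proof}
On the convex set of symmetric matrices with $\|Q\|_*\le q$, the function $Q\mapsto-n\log\det(S-Q/n)-\tr Q$ has gradient $(S-Q/n)^{-1}-I$. Since $\|S-Q/n-I\|\le\theta/2\le1/2$, this gradient has operator norm at most $\theta$. We conclude with $|\tr(AB)|\le\|A\|\,\|B\|_*$. $\blacksquare$

\subsection{The near-minimizers of $G_n$}

Let $\delta(W)=\sup_\Theta L-L(W)$. We want to show that two networks with small $\delta$ are close. Caponnetto and Rakhlin \cite{CR} proved that the diameter of the set of near-minimizers tends to zero for Donsker classes. For convex classes, Kur, Putterman and Rakhlin \cite{KPR} bound it by the minimax rate of estimation. We need a bound below the rate of estimation, without convexity.

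For Gaussian processes with an arbitrary drift, Ota \cite{Ota} bounds this diameter by means of a Gaussian rotation. The next lemma is in the same spirit, and we claim no novelty for its Gaussian case. To treat an arbitrary noise we replace the rotation by a partial resampling, a usual device in the study of noise sensitivity (see Chatterjee \cite{Chatterjee}). Below, $E'$ is the expectation given $\xi$ and the inputs.

\begin{Lem}\label{coupling}
Let $0<\rho\le1$. Let $\xi'$ have the law of $\xi$, with $(\xi,\xi')$ independent of the inputs and $E'\xi'=(1-\rho)\xi$. There is a random variable $R\ge0$, with $E_ZR=\rho E_Z\Lambda$, such that, simultaneously for all $W,W'\in\Theta$,
\[
\inf_{c\in\R}E'\left|\langle\xi',h_W-h_{W'}\rangle-c\right|\le R+\delta(W)+\delta(W').
\]
\end{Lem}
\paragraph{Proof}
Let $L_y$ be the function $L$ with $\xi$ replaced by a matrix $y$, and let $V(y)=\sup_\Theta L_y$. As $0\le V(y)\le\pi_0+|y|^2$, all the expectations below are finite. Since $L_y$ is affine in $y$, $L_{2\xi}\le\Lambda$ and $V\ge0$,
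\[
E'L_{\xi'}(W)=(1+\rho)L_\xi(W)-\rho L_{2\xi}(W)\ge V(\xi)-2\delta(W)-\rho\Lambda.
\]
Now $V(\xi')\ge\max(L_{\xi'}(W),L_{\xi'}(W'))$ and $\max(a,b)=\frac12(a+b)+\frac12|a-b|$. Hence
\[
E'V(\xi')\ge V(\xi)-\rho\Lambda-\delta(W)-\delta(W')+\tfrac12E'|L_{\xi'}(W)-L_{\xi'}(W')|.
\]
Moreover, $\frac12(L_{\xi'}(W)-L_{\xi'}(W'))$ equals $\langle\xi',h_W-h_{W'}\rangle$ up to a term that does not depend on $\xi'$. So the inequality holds with
\[
R=E'V(\xi')-V(\xi)+\rho\Lambda.
\]
Taking $W=W'$ and letting $\delta(W)\to0$ shows that $R\ge0$. Finally $E_ZV(\xi')=E_ZV(\xi)$, because $\xi'$ and $\xi$ have the same law. $\blacksquare$

\medskip
Let $\kappa=\min_{|a|=1}E|a^T\xi_1|$. It is positive, since each $a^T\xi_1$ has variance one.

\begin{Lem}\label{resample}
For every integer $1\le k\le n$ there is $R\ge0$, with $E_ZR=\frac knE_Z\Lambda$, such that for all $W,W'\in\Theta$,
\[
\frac1n\sum_{t=1}^n|h_{W,t}-h_{W',t}|\le\frac4{\kappa\sqrt k}\left(R+\delta(W)+\delta(W')\right).
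\]
\end{Lem}
\paragraph{Proof}
Draw a uniform subset $J\subset\{1,\dots,n\}$ of size $k$, and form $\xi'$ by replacing the rows of $\xi$ indexed by $J$ with independent copies. Lemma \ref{coupling} applies with $\rho=k/n$.

Put $g=h_W-h_{W'}$, and condition on $\xi$, $J$ and the inputs. Then $\langle\xi',g\rangle-c=\sum_{t\in J}A_t-c'$, where $c'$ is a constant and the $A_t=\langle\xi'_t,g_t\rangle$ are independent and centered. Let $(\tilde A_t)$ be an independent copy of $(A_t)$, and let $(\sigma_t)$ be independent symmetric signs. By the triangle inequality, symmetry and Jensen's inequality,
\[
2E\Big|\sum_JA_t-c'\Big|\ge E\Big|\sum_J\sigma_t(A_t-\tilde A_t)\Big|\ge E\Big|\sum_J\sigma_tA_t\Big|.
\]
By the inequalities of Khintchine and Cauchy--Schwarz, the last term is at least
\[
\frac1{\sqrt3}E\Big(\sum_JA_t^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_JE|A_t|\ge\frac\kappa{2\sqrt k}\sum_J|g_t|.
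\]
Averaging over $J$ gives $E'|\langle\xi',g\rangle-c|\ge\frac{\kappa\sqrt k}{4n}\sum_t|g_t|$ for every $c$. $\blacksquare$

\section{Asymptotic properties}

By the law of large numbers, there is a sequence $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ and $\|S-I\|=O_P(\eta_n)$. If the noise has four moments we take $\eta_n=n^{-1/2}$. In this section, $C_n\ge1$ is any deterministic sequence such that
\begin{equation}\label{hyp}
E_Z\Lambda=O_P(C_n),\qquad C_n=O(n\eta_n).
\end{equation}
Markov's inequality then gives $\Lambda=O_P(C_n)=o_P(n)$. Values of $C_n$ are computed in Section \ref{appli}.

\subsection{Consistency and efficiency of $\hat F_n$}

Let $\mathcal U=\{(g(Z_1),\dots,g(Z_n)):g\in\mathcal G\}$. This set is stable under multiplication by real numbers. Put $X=\sup\{|\xi^Tu|:u\in\mathcal U,\ |u|\le1\}$. The columns of a matrix $g=h_W-h_{W'}$ belong to $\mathcal U$, so
\begin{equation}\label{cone}
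\|\xi^Tg\|_*\le\sqrt d\,X|g|,\qquad\text{and hence}\qquad\Lambda\le\pi_0+4dX^2.
\end{equation}

\begin{Lem}\label{net}
Let $n\ge3$ and $B>0$. Every subset of $\mathcal U\cap[-B,B]^n$ contains a $B/n$-net for the maximum norm with at most $e^{4\ell_n}$ points. Moreover, for all $T\ge1$,
\[
E_ZX^2\le K\left(T^2\ell_n+nE\left[|\xi_1|^2\mathbf 1_{|\xi_1|>T}\right]\right),
\]
and $E_ZX^2\le K\ell_n$ if the noise is sub-Gaussian.
\end{Lem}
\paragraph{Proof}
Associate with $u$ the indicators of $u_t>jB/n$, for $t\le n$ and $|j|\le n$. By Sauer's lemma there are at most $(2n^2+n+1)^{v_n}\le e^{4\ell_n}$ patterns. One vector for each pattern gives the net.

Take such a net for $\{u\in\mathcal U:|u|\le1\}$, with $B=1$. Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}_t$ is $\xi_t\mathbf 1_{|\xi_t|\le T}$ minus its mean. Then
\[
X\le\max_{u\text{ in the net}}|(\xi^{(1)})^Tu|+|\xi^{(2)}|+|\xi|/\sqrt n.
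\]
By Hoeffding's inequality and a union bound, the first term has second moment at most $KT^2\ell_n$. The second moments of the other two are at most $nE[|\xi_1|^2\mathbf 1_{|\xi_1|>T}]$ and $d$. For sub-Gaussian noise the same argument works without truncation. $\blacksquare$

\medskip
We can now localize both estimators. Let
\[
\mathcal A=\{W\in\Theta:\max(L(W),M(W))\ge-1\},\qquad q=\sup_{\mathcal A}\|Q_W\|_*,
\]
and let $\theta=2(\|S-I\|+q/n)$ as in Lemma \ref{compare}.

\begin{Lem}\label{local}
With probability tending to one, $M$ is bounded above and $\hat W_n$ and $W_n^*$ belong to $\mathcal A$. Moreover,
\[
\sup_{\mathcal A}|h_W|^2=O_P(C_n),\qquad q=O_P(C_n),\qquad\theta=O_P(\eta_n).
\]
In particular, $\|\hat F_n-F_{W^0}\|_{2,n}$ and $\|F_n^*-F_{W^0}\|_{2,n}$ are $O_P(\sqrt{C_n/n})$.
\end{Lem}
\paragraph{Proof}
Letting $n$ and then $T$ tend to infinity in Lemma \ref{net}, we get $X^2=o_P(n)$ from (\ref{size}). So $S'=S-(2X^2/n)I$ tends to $I$ in probability. For a unit vector $a$,
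\[
a^TQ_Wa\le2X|h_Wa|-|h_Wa|^2\le2X^2-\tfrac12|h_Wa|^2,
\]
that is, $S-Q_W/n\succeq S'+h_W^Th_W/(2n)$. Recall that $\det(I+A)\ge1+\tr A$ for $A\succeq0$. When $0\prec S'\preceq2I$, it follows that for all $W$,
\[
\frac{M(W)}n\le\log\frac{\det S}{\det S'}+\frac{\pi_0}n-\log\left(1+\frac{|h_W|^2}{4n}\right).
\]
Thus $M$ is bounded above. Both estimators lie in $\mathcal A$, because $L(W^0)=M(W^0)=0$.

The first two terms on the right are $o_P(1)$ and do not depend on $W$. Together with (\ref{basic}), this gives $\sup_{\mathcal A}|h_W|^2=o_P(n)$, then $q=o_P(n)$ and $\theta=o_P(1)$. When $\theta\le1/6$, Lemma \ref{compare} with $W'=W^0$ and (\ref{basic}) give, for $W\in\mathcal A$,
\[
-1\le L(W)+\theta\|Q_W\|_*\le\tfrac{13}{12}\Lambda-\tfrac14|h_W|^2.
\]
So $\sup_{\mathcal A}|h_W|^2\le4+5\Lambda=O_P(C_n)$. Then $q=O_P(C_n)$ by (\ref{basic}), and $\theta=O_P(\eta_n)$ by (\ref{hyp}). $\blacksquare$

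\medskip
The two estimators are much closer to each other than these bounds suggest.

\begin{Theorem}\label{main}
Under (\ref{size}) and (\ref{hyp}),
\[
\|\hat F_n-F_n^*\|_{1,n}=O_P\left(C_n\sqrt{\eta_n/n}\right).
\]
If the inputs are i.i.d.\ with law $\mu$, we also have
\[
\int\min\left(|\hat F_n-F_n^*|,1\right)d\mu=O_P\left(C_n\sqrt{\eta_n/n}+\ell_n/n\right).
\]
\end{Theorem}
\paragraph{Proof}
By definition, $\delta(W_n^*)\le1/n$ and $M(W_n^*)-M(\hat W_n)\le1/n$. Also
\[
\delta(\hat W_n)=\delta(W_n^*)+M(W_n^*)-M(\hat W_n)+(M-L)(\hat W_n)-(M-L)(W_n^*).
\]
By Lemmas \ref{compare} and \ref{local}, with probability tending to one,
\begin{equation}\label{gap}
\delta(\hat W_n)+\delta(W_n^*)\le\frac3n+\theta\,\|Q_{\hat W_n}-Q_{W_n^*}\|_*,
\end{equation}
and the right side is $O_P(C_n\eta_n)$. Apply Lemma \ref{resample} with $k=\lceil n\eta_n\rceil$. It holds for all pairs at once, so it holds for $(\hat W_n,W_n^*)$, and $R=O_P(C_n\eta_n)$ by Markov's inequality given the inputs. The distance is therefore $O_P(C_n\eta_n/\sqrt{n\eta_n})$, which is the first claim.

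For the second claim, let $\mu_n$ be the empirical law of the inputs. The relative deviation inequality of Vapnik and Chervonenkis (see \cite[Theorem 5.1]{BBL}) states that, for a class of sets of VC dimension at most $v_n$,
\[
P\left(\exists A:\ \mu(A)-\mu_n(A)>x\sqrt{\mu(A)}\right)\le4(2n+1)^{v_n}e^{-nx^2/4}.
\]
We apply it to the sets $\{g>1\}$, $g\in\mathcal G$, with $x^2=12\ell_n/n$. With probability at least $1-4/n$, all of them satisfy $\mu(A)\le2\mu_n(A)+x^2$. By scaling, they include the sets $\{\pm g>y\}$ for every $y>0$. Integrating over $y\in(0,1)$, we get
\begin{equation}\label{transfer}
\int\min(|g|,1)\,d\mu\le2\|g\|_{1,n}+24\ell_n/n\qquad\text{for all }g\in\mathcal G.
\end{equation}
It remains to sum over the $d$ coordinates of $\hat F_n-F_n^*$. $\blacksquare$

\medskip
In general, $\|\cdot\|_{1,n}$ cannot be replaced by $\|\cdot\|_{2,n}$. Take $d=1$, a symmetric $\pm1$ noise and distinct inputs. Let the model consist of $F_{W^0}=0$ and of $n$ spikes, each equal to $1$ at one input and to $0$ at the others. Then $\Lambda=3$, every spike placed at a positive $\varepsilon_t$ minimizes both costs, and two spikes are at distance $\sqrt{2/n}$ for $\|\cdot\|_{2,n}$. For Gaussian noise we do get the stronger norm, with a faster rate for small networks.

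\begin{Theorem}\label{gauss}
If the noise is Gaussian, $\ell_n=O(\sqrt n)$ and $\pi_0=O(\ell_n)$, then
\[
\|\hat F_n-F_n^*\|_{2,n}=O_P\left(\ell_n^{3/2}/n\right).
\]
\end{Theorem}
\paragraph{Proof}
By (\ref{cone}) and Lemma \ref{net}, condition (\ref{hyp}) holds with $C_n=\ell_n$ and $\eta_n=n^{-1/2}$. Let $g=h_{\hat W_n}-h_{W_n^*}$. Then
\[
Q_{\hat W_n}-Q_{W_n^*}=\xi^Tg+g^T\xi-g^Th_{\hat W_n}-h_{W_n^*}^Tg.
\]
So the right side of (\ref{gap}) is at most $3/n+\beta_n|g|$, where
\[
\beta_n=\theta\left(2\sqrt d\,X+|h_{\hat W_n}|+|h_{W_n^*}|\right)=O_P\left(\sqrt{\ell_n/n}\right).
\]
Given $\epsilon>0$, choose $b>0$ such that $\beta_n\le b\sqrt{\ell_n/n}$ with probability at least $1-\epsilon$ for large $n$. Put $\rho=16b^2\ell_n/n$, which tends to zero. Apply Lemma \ref{coupling} to $\xi'=(1-\rho)\xi+\sqrt{2\rho-\rho^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. The left side in that lemma is at least $\frac12\sqrt\rho\,|g|$. Hence, with probability at least $1-\epsilon-o(1)$,
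\[
2b\sqrt{\ell_n/n}\,|g|\le R+3/n+b\sqrt{\ell_n/n}\,|g|.
\]
Since $R=O_P(\ell_n^2/n)$ and $\epsilon$ is arbitrary, $|g|=O_P(\ell_n^{3/2}/\sqrt n)$. $\blacksquare$

\subsection{Asymptotic behavior of the test statistic $T_n$}

\begin{Theorem}\label{test}
Let $\pi=0$ and $W^0\in\Theta_0\subset\Theta$. Under (\ref{size}) and (\ref{hyp}),
\[
T_n-T_n^*=O_P(C_n\eta_n).
\]
\end{Theorem}
\paragraph{Proof}
We have $T_n=\sup_\Theta M-\sup_{\Theta_0}M$ and $T_n^*=\sup_\Theta L-\sup_{\Theta_0}L$. The four suprema are nonnegative, so each can be restricted to the points of $\mathcal A$. There, $|M-L|\le\theta q$ by Lemma \ref{compare}, as soon as $\theta\le1$. Thus $|T_n-T_n^*|\le2\theta q$, and Lemma \ref{local} concludes. $\blacksquare$

\medskip
So if $C_n\eta_n\to0$ and $T_n^*-b_n$ has a limit law for some centering $b_n$, bounded or not, then $T_n-b_n$ has the same limit law.

\subsection{Optimality of the rate}

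\begin{Theorem}\label{sharp}
There are constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $1\le C\le\sqrt n$, there is a ReLU model with one hidden layer, a finite set $\Theta$, $d=2$, $Z_t=t$, $\pi=0$ and standard Gaussian noise, such that $v_n\le\sqrt n/c$, $E\Lambda\le C$, and the exact minimizers satisfy
\[
P\left(\|\hat F_n-F_n^*\|_{1,n}\ge\|F_n^*-F_{W^0}\|_{1,n}\ge\tfrac1{40}Cn^{-3/4}\right)\ge c.
\]
\end{Theorem}

The idea is to let two families of networks compete, one for each output. As in Derrida's random energy model \cite{Derrida}, the best fit in each family fluctuates very little. A difference of order $n^{-1/2}$ between the two empirical variances then decides the winner, and the two costs decide in opposite ways.

\paragraph{Proof}
Throughout, $n$ is large. Put $s=n^{-1/4}$ and $r=Cs/20$.

\emph{The model.} A coordinate of a uniform point on the unit sphere of $\R^n$ has density $c_n(1-x^2)^{(n-3)/2}$ on $[-1,1]$, with $c_n\ge1/2$. Let $\tau(x)$ be its upper tail. Comparing the density at $x\ge s$ and at $x+b$, and integrating it over $[s,2s]$, we get
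\begin{equation}\label{tail}
\tau(s+b)\le e^{-(n-3)sb}\tau(s)\quad(b\ge0),\qquad\tau(s)\ge\tfrac s2(1-4s^2)^{n/2}.
\end{equation}
Let $N=\lceil1/\tau(s)\rceil$, so that $1\le N\tau(s)\le2$ and $\log(4N)\le3\sqrt n$. Take two families of $N$ unit vectors of $\R^n$. For $u$ in family $i$, consider a network whose output $i$ takes the values $ru_1,\dots,ru_n$ at the inputs and whose other output is zero. One hidden layer of $n$ ReLU units can do this. The model consists of these $2N$ networks and of $F_{W^0}=0$.

For every choice of the families, the usual bound on Gaussian maxima gives
\[
E\Lambda\le4rE\max_u|\xi^Tu|\le8r\sqrt{2\log(4N)}\le C.
\]
The class $\mathcal G$ lies in a union of $(2N+1)^2$ linear spaces of dimension at most $2$. Its pseudo-dimension $v$ thus satisfies $2^v\le(2N+1)^2(v+1)^2$, and $v=O(\sqrt n)$. We now draw the $2N$ vectors uniformly, independently of each other and of $\xi$. By Fubini's theorem, it is enough to prove the probability bound for this random model.

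\emph{A good event.} Write the columns of $\xi$ as $\nu_1b_1$ and $\nu_2b_2$, with $\nu_i>0$ and $|b_i|=1$, and put $\gamma=\langle b_1,b_2\rangle$. The variables $\nu_1-\sqrt n$, $\nu_2-\sqrt n$ and $\sqrt n\gamma$ are independent and have nondegenerate Gaussian limits. So the probability of
\begin{equation}\label{event}
\sqrt n+24\le\nu_1\le1.1\sqrt n,\qquad0.9\sqrt n\le\nu_2\le\sqrt n,\qquad|\gamma|\le n^{-1/2}
\end{equation}
has a positive limit. Let $s_i$ be the maximum of $\langle b_i,u\rangle$ over family $i$. Given $\xi$, the variables $s_1$ and $s_2$ are independent, and by (\ref{tail}) each satisfies
\begin{equation}\label{window}
s\le s_i\le s(1+4/\sqrt n)
\end{equation}
with probability at least $1-e^{-1}-2e^{-3}>1/2$.

Two more properties hold with probability tending to one. First, by (\ref{tail}) and a union bound, $|\langle b_{3-i},u\rangle|\le3s$ for both $i$ and all $u$ in family $i$. Second, the vector $u^*$ that attains $s_1$ is uniform on the sphere, by rotation invariance. So $n^{-1/2}\sum_t|u_t^*|\to\sqrt{2/\pi}$ in probability, and $\sum_t|u_t^*|\ge\sqrt n/2$. These two properties, (\ref{event}) and (\ref{window}) hold together with probability bounded away from zero. We work on this event.

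\emph{The two minimizers.} The largest value of $L$ in family $i$ is $2r\nu_is_i-r^2$. We have $\nu_1s_1\ge(\sqrt n+24)s>\nu_2s_2$ and $2\nu_1s_1>r$. So GLS selects $u^*$, in family $1$.

Put $\omega_i=r/\nu_i$, so that $\omega_1<\omega_2\le s/9$. For $u$ in family $i$ and $\beta=\langle b_{3-i},u\rangle$, the Gram matrix of the residuals has determinant $\nu_1^2\nu_2^2(1-\gamma^2-\Delta)$, where
\[
\Delta=2\omega_i\langle b_i,u\rangle-\omega_i^2-2\gamma\omega_i\beta+\omega_i^2\beta^2.
\]
Since $|\beta|\le3s$ and $s^2=n^{-1/2}$, every vector of family $1$ has
\[
\Delta\le2\omega_1s-\omega_1^2+(8+6+1)\,\omega_1s/\sqrt n,
\]
while the vector attaining $s_2$ has $\Delta\ge2\omega_2s-\omega_2^2-6\omega_2s/\sqrt n$. The second bound exceeds the first by at least
\[
(\omega_2-\omega_1)(2s-\omega_1-\omega_2)-\frac{21\omega_2s}{\sqrt n}\ge\left(\frac{24}{1.1}-21\right)\frac{\omega_2s}{\sqrt n}>0.
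\]
So the minimizer of $U_n$ is not in family $1$, and the first output of $\hat F_n$ is zero. Therefore
\[
\|\hat F_n-F_n^*\|_{1,n}\ge\|F_n^*\|_{1,n}=\frac rn\sum_t|u_t^*|\ge\frac r{2\sqrt n}=\frac{Cn^{-3/4}}{40}.\qquad\blacksquare
\]

Thus $C_n\asymp\sqrt n$ is the exact threshold when the noise has four moments. If $C_n=o(\sqrt n)$, the distance between the two estimators is always negligible compared with the error bound $\sqrt{C_n/n}$ of Lemma \ref{local}. If $C_n=\sqrt n$, it can be of the same order.

\section{Application to usual MLPs}\label{appli}

\subsection{Values of the complexity}

We take $\pi=0$. A penalty only adds $\pi_0$ to $C_n$.

\begin{Prop}\label{values}
We have $E_Z\Lambda=O_P(C_n)$ in each of the following cases.
\begin{enumerate}
\item The noise is sub-Gaussian and $C_n=\ell_n$.
\item $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha>2$, and $C_n=\ell_n(n/\ell_n)^{2/\alpha}$.
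\item The same moment is finite, $|F_W(z)|$ is bounded uniformly in $W$, $z$ and $n$, and $C_n=\ell_n(n/\ell_n)^{1/\alpha}$.
\item $C_n=1$, the model is fixed, the inputs are i.i.d.\ with a fixed law $\mu$, and there is $\Psi\in L^2(\mu)$ such that, for all $W\in\Theta$ and all $z$ in the support of $\mu$,
\begin{equation}\label{envelope}
|F_W(z)-F_{W^0}(z)|\le\Psi(z)\,\|F_W-F_{W^0}\|_{L^2(\mu)}.
\end{equation}
\end{enumerate}
\end{Prop}
\paragraph{Proof}
Cases 1 and 2 follow from (\ref{cone}) and Lemma \ref{net}, with $T=(n/\ell_n)^{1/\alpha}$ in case 2.

In case 3, let $B$ bound the entries of the $h_W$. The norm $\|\cdot\|_*$ is at most the sum of the absolute values of the entries. So $\Lambda$ is at most a sum of $d^2$ terms
\[
\sup\left\{4\langle x,u\rangle-|u|^2/d:\ u\in\mathcal U\cap[-B,B]^n\right\},
\]
where $x$ is a column of $\xi$. Split $x=x^{(1)}+x^{(2)}$ as in Lemma \ref{net}, with $T=(n/\ell_n)^{1/\alpha}$. The part $x^{(2)}$ contributes at most $4B\sum_t|x^{(2)}_t|$, whose mean is at most $KnT^{1-\alpha}=KT\ell_n$. In the rest, replacing $u$ by a point of a $B/n$-net costs at most $8BT+2B^2$. Let $\lambda=1/\max(16d,8BT)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each point of the net satisfies
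\[
E_Z\exp\left(4\lambda\langle x^{(1)},u\rangle-\lambda|u|^2/d\right)\le\exp\left((16\lambda^2-\lambda/d)|u|^2\right)\le1.
\]
By Jensen's inequality, the maximum over the net has mean at most $4\ell_n/\lambda\le KT\ell_n$.

In case 4, let $f$ range over the nonzero functions $\Gamma_0^{-1/2}(F_W-F_{W^0})$, normalized in $L^2(\mu)$. Put
\[
m_n=\inf_f\|f\|_{2,n}^2,\qquad B_n=\sup_f\Big\|n^{-1/2}\sum_t\xi_tf(Z_t)^T\Big\|_*.
\]
Maximizing over the norm of $F_W-F_{W^0}$ gives $\Lambda\le4B_n^2/m_n$. For a class of finite pseudo-dimension with a square integrable envelope, the supremum of the empirical process is bounded in $L^2$, and the squares of the functions form a Glivenko--Cantelli class \cite[Sections 2.6, 2.10 and 2.14]{VW}. This applies to the coordinates $f_j(Z)$, with envelope $K\Psi(Z)$, and to the centered products $\xi_{1i}f_j(Z)$, with envelope $K|\xi_1|\Psi(Z)$. So $m_n\to1$ in probability and $EB_n^2=O(1)$. As $m_n$ depends only on the inputs, $E_Z\Lambda\le4E_ZB_n^2/m_n=O_P(1)$. $\blacksquare$

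\medskip
Condition (\ref{envelope}) does not require identifiability, as the next lemma shows. Its use of a finitely generated ideal of analytic functions is familiar from singular learning theory \cite{Watanabe} and from Bernstein inequalities for analytic families \cite{RY}.

\begin{Lem}\label{analytic}
Let $f(w,z)$ be real analytic on $\R^m\times\R^{m'}$, and let $\mu$ be a probability with compact support. For every compact set of values of $w$, there is $K$ such that $\|f(w,\cdot)\|_{L^\infty(\mu)}\le K\|f(w,\cdot)\|_{L^1(\mu)}$ on this set.
\end{Lem}
\paragraph{Proof}
It suffices to work near a point $w_0$. The functions $f(\cdot,z)$, for $z$ in the support of $\mu$, extend holomorphically to a common neighborhood of $w_0$, with a common bound. So $\phi_\psi(w)=\int f(w,z)\psi(z)\,d\mu(z)$ is analytic near $w_0$ for each $\psi\in L^1(\mu)$. The ring of analytic germs at $w_0$ is Noetherian, so the ideal generated by all the $\phi_\psi$ is generated by finitely many $\phi_{\psi_j}$. Put $\Phi=\sum_j|\phi_{\psi_j}|$. The sets
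\[
\left\{\psi:\ |\phi_\psi(w)|\le k\Phi(w)\text{ whenever }|w-w_0|<1/k\right\},\qquad k\ge1,
\]
are closed, convex and symmetric, and they cover $L^1(\mu)$. By Baire's theorem, one of them contains a ball centered at $0$. By duality, $\|f(w,\cdot)\|_\infty\le K_1\Phi(w)$ near $w_0$, for some constant $K_1$. Choose bounded functions $\psi'_j$ with $K_1\sum_j\|\psi_j-\psi'_j\|_1\le1/2$. Then
\[
\|f(w,\cdot)\|_\infty\le\tfrac12\|f(w,\cdot)\|_\infty+K_1\sum_j\|\psi'_j\|_\infty\,\|f(w,\cdot)\|_1.\qquad\blacksquare
\]

\subsection{Fixed networks}

\begin{Theorem}\label{fixed}
Fix a $\tanh$ or ReLU architecture, $\Theta$ and $W^0$. Let the inputs be i.i.d.\ with law $\mu$, and let $\pi=0$. Then
\[
\|\hat F_n-F_n^*\|_{1,n}+\int\min\left(|\hat F_n-F_n^*|,1\right)d\mu=o_P(n^{-1/2}),
\]
and $T_n-T_n^*=o_P(1)$ under $H_0$, in each of the following cases.
\begin{enumerate}
\item The noise has a moment of order $\alpha>8$.
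\item The noise has a moment of order $\alpha>4$ and the networks are uniformly bounded, for instance with $\tanh$ units and bounded output weights.
\item The units are $\tanh$, and $\Theta$ and the support of $\mu$ are bounded. In this case $\sqrt n(\hat F_n-F_n^*)\to0$ in probability, uniformly on the support of $\mu$.
\item There is one hidden $\tanh$ layer, $\Theta$ is compact, $W^0$ is an interior point, identifiable up to permutations and sign changes of the hidden units, $E|Z_1|^2<\infty$, and $I_0=E[\nabla F_{W^0}(Z_1)^T\Gamma_0^{-1}\nabla F_{W^0}(Z_1)]$ is positive definite. In this case, up to these symmetries,
\[
\sqrt n(\hat W_n-W_n^*)\stackrel P\to0,\qquad\sqrt n(\hat W_n-W^0)\stackrel{\cal D}\to{\cal N}(0,I_0^{-1}).
\]
\end{enumerate}
\end{Theorem}

Cases 3 and 4 need only two moments of the noise. Case 4 is the efficiency result of \cite{R1}, where a third moment of the inputs was assumed.

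\paragraph{Proof}
Here $\ell_n=O(\log n)$. In cases 1 and 2 we have $\eta_n=n^{-1/2}$, and Proposition \ref{values} gives $C_n=o(n^{1/4})$. Theorems \ref{main} and \ref{test} then give the result. They also give it under (\ref{envelope}), since then $C_n=1$ and $\eta_n\to0$.

In case 3, apply Lemma \ref{analytic} to the coordinates of $F_W-F_{W'}$, with $w=(W,W')$. This gives (\ref{envelope}) with a constant $\Psi$. The networks are uniformly bounded, so the truncation at $1$ can be removed from the integral. The same lemma then turns the $L^1(\mu)$ bound into a uniform one.

In case 4, represent each $W$ by a point of its orbit closest to $W^0$. On bounded sets of weights, $|\nabla F_W(z)|\le K(1+|z|)$. By dominated convergence, $W\mapsto F_W$ is continuously differentiable with values in $L^2(\mu)$, and its derivative at $W^0$ is injective. So there is $c>0$ such that
\begin{equation}\label{lower}
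\|F_W-F_{W'}\|_{L^1(\mu)}\ge c|W-W'|
\end{equation}
for $W$ and $W'$ near $W^0$. For $W'=W^0$, identifiability and compactness extend this to all representatives $W$, with a smaller $c$. Hence (\ref{envelope}) holds with $\Psi(z)=K(1+|z|)$.

The networks are again uniformly bounded. By Lemma \ref{local}, (\ref{transfer}) and (\ref{lower}), both estimators tend to $W^0$ in probability. Then (\ref{lower}) gives $\hat W_n-W_n^*=o_P(n^{-1/2})$. The Gaussian limit of $W_n^*$ is the classical one for least squares \cite[Theorem 5.23]{Vaart}. $\blacksquare$

\subsection{Growing networks}

Consider ReLU networks with $p$ unconstrained weights and $D$ layers, both depending on $n$, and a sub-Gaussian noise. We can take $C_n=\ell_n\asymp pD\log p\log n$. Whatever the inputs and the true weights, Theorems \ref{main}, \ref{gauss} and \ref{test} give:
\begin{itemize}
\item $\|\hat F_n-F_n^*\|_{1,n}=o_P(n^{-1/2})$ if $\ell_n=o(n^{1/4})$;
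\item $\|\hat F_n-F_n^*\|_{2,n}=o_P(n^{-1/2})$ if $\ell_n=o(n^{1/3})$ and the noise is Gaussian;
\item $\|\hat F_n-F_n^*\|_{1,n}=o_P(\sqrt{\ell_n/n})$, and $T_n-T_n^*=o_P(1)$ under $H_0$, if $\ell_n=o(\sqrt n)$.
\end{itemize}
The statements on the estimators remain true with any penalty such that $\pi_0=O(\ell_n)$. This includes BIC, which charges $\log n$ for each nonzero weight.

\section{Conclusion}

The log-determinant cost reproduces the fit and the test statistic of generalized least squares with the true covariance, even for networks with redundant units, unbounded weights or nonsmooth transfer functions. The usual Taylor expansion is replaced by the fact that the noise itself keeps the near-minimizers of a least squares cost close together. The resulting rate $C_nn^{-3/4}$ is optimal over the models considered here.

As in \cite{R1}, efficiency is measured against generalized least squares, and we do not claim that this estimator is the best possible one in a singular model. Our lower bound uses a constrained set of weights, so a given unconstrained architecture may allow a faster rate. We do not know whether the moment orders $8$ and $4$ in Theorem \ref{fixed} can be lowered to $2$. Finally, resampling the noise must leave the inputs unchanged, so autoregressive models would need a further argument.

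\end{document}
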